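\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\On}{\mathit{On}}
\newcommand{\Off}{\mathit{Off}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Stochastic And-Or Grammars with Rotation and Scale: Exact Inference in Time $2^{\Theta(n/\log n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An And-Or grammar (AOG) of images or events places the parts of a pattern by translating, rotating and scaling them. Such grammars can violate composition sparsity, and the general inference algorithm then takes exponential time. We show that geometry alone makes inference subexponential. For every fixed stochastic context-free AOG that places parts by invertible rational matrices, the marginal probability and a most likely parse of a sample with $n$ terminals can be computed exactly in time $2^{O(n/\log n)}$. This holds although the graph of poses used by the parses can have treewidth larger than any prescribed power of $n$. We also show that the bound is optimal under the Exponential Time Hypothesis, over every finitely generated solvable group of rational matrices that is not virtually nilpotent. In particular, it is optimal for one translation combined with doubling, or with a rotation of infinite order.
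\end{abstract}

\section{Introduction}
Stochastic And-Or grammars (AOG) describe images and events as hierarchies of parts \cite{ZhuMumford}. Tu \cite{Tu} gave them a domain-independent definition, in which every node carries a parameter and every And-rule constrains the parameters of its children. He proved that inference is NP-hard and gave an exact algorithm. That algorithm runs in polynomial time under the \emph{composition sparsity assumption}, which says that a data sample contains only polynomially many valid compositions.

The running example in \cite{Tu} is a grammar of line drawings, whose parameters are positions and whose And-rules fix the relative positions of parts. Neither result settles the complexity of grammars of this kind. The hardness proof uses no parameters and builds a new grammar for each formula, while sparsity fails for very simple recursive grammars. Moreover, a part in an image has an orientation and a scale as well as a position. We therefore ask: \emph{how hard is exact inference for a fixed AOG whose And-rules place parts by fixed geometric transformations, when nothing is assumed about the sample?}

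Our first contribution is \emph{a subexponential inference algorithm for all such grammars}. It applies to arbitrary invertible rational matrices, and hence to affine and projective transformations in any dimension. On a sample of $n$ terminals it takes time $2^{O(n/\log n)}$. The best earlier bound we know for this class is the $2^{O(n)}$ of Tu's algorithm. The difficulty is that the poses of nonterminals are hidden, and there can be far more candidate poses than terminals.

Our second contribution is \emph{a matching lower bound}. Under the Exponential Time Hypothesis (ETH), the exponent $n/\log n$ is optimal over every finitely generated solvable group of rational matrices that is not virtually nilpotent. For similarities of the plane this gives a simple dichotomy: either time $2^{O(n^{1-\delta})}$ always suffices, or the worst-case complexity is $2^{\Theta(n/\log n)}$.

\section{Geometric And-Or Grammars}\label{sec:def}
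We use the stochastic context-free AOGs $\langle\Sigma,N,S,\theta,R\rangle$ of \cite{Tu}. Here $\Sigma$ is the set of terminals, $N$ is the set of And-nodes and Or-nodes, $S$ is the start symbol, $\theta$ assigns parameters to node instances, and $R$ is the set of rules. We call such a grammar \emph{geometric} if it has the following form.
\begin{description}
\item[Parameters.] Each parameter is a matrix in $\GL_k(\Q)$, called a \emph{pose}.
\item[And-rules.] Each And-node $A$ heads one rule $A\to\{x_1@s_1,\dots,x_r@s_r\}$ with $r\ge2$. The \emph{offsets} $s_i\in\GL_k(\Q)$ are fixed, and the rule requires $\theta_{x_i}=\theta_As_i$. In the terms of \cite{Tu}, the parameter relation says that all $\theta_{x_i}s_i^{-1}$ agree, and the parameter function returns their common value.
\item[Or-rules.] An Or-rule $O\to x$ preserves the pose and has a positive rational probability.
\end{description}
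The grammar is \emph{over} a group $\Gamma$ if its offsets lie in $\Gamma$. Algebraic entries are covered too, since a matrix over a number field acts as a larger matrix over $\Q$.

A \emph{sample} $X$ is a set of $n$ terminal instances $(a,g)\in\Sigma\times\GL_k(\Q)$. We write $\|X\|$ for its bit length. A \emph{parse} is a derivation tree from $S$ whose leaves are the elements of $X$, each occurring exactly once. This is the non-overlap requirement enforced by Tu's algorithm. The probability of a parse is the product of the probabilities of its Or-rules, and the \emph{marginal probability} of $X$ is the sum over its parses. The root pose may be prescribed or left free. Throughout, the grammar is fixed, constants may depend on it, and logarithms are binary.

For the algorithm we assume the normal form of \cite{Tu}: $S$ is an Or-node, every And-node has two Or-nodes as children, and no Or-node has an Or-node as a child. The conversion keeps a grammar geometric, because the And-nodes introduced by binarization can be given the offset $1$. Chains of Or-rules are replaced by single rules, taking sums of probabilities for marginals and maxima for parsing. We then regard a parse as a full binary tree on its $2n-1$ Or-node instances, with ordered children.

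\subsection{Related Models and Earlier Results}
Collage grammars \cite{HK} and chain code picture grammars \cite{SW} also place parts geometrically, and membership is NP-complete already for regular chain code languages \cite{SW}. Unlike AOGs, these models may draw a part more than once.

Composition sparsity does not hold for geometric AOGs. Let $t$ be a translation, and consider
\[
S\to x\mid x'\mid\{S@1,S@1\}\mid\{S@1,S@t\},\qquad X=\{x,x'\}\times\{t^i:0\le i<n/2\},
\]
where each pair of braces stands for an And-node. Every choice of one instance at each pose is a valid composition, so Tu's algorithm stores at least $2^{n/2}$ entries.

Subexponential algorithms for geometric problems usually come from separators. De Berg et al.\ \cite{dB} obtain ETH-tight bounds $2^{\Theta(n^{1-1/d})}$ for intersection graphs in $\mathbb{R}^d$. Marx and Pilipczuk \cite{MP} find hidden patterns in graphs of polynomial growth by cutting the graph and guessing where the pattern meets the cut. We follow the same plan, but groups that combine translation with scaling have exponential growth.

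The function $n/\log n$ is known in that setting as a \emph{separation profile}, the worst-case size of a balanced separator of an $n$-vertex subgraph \cite{BST}. Hume, Mackay and Tessera \cite{HMT} showed that it is the profile of polycyclic groups of exponential growth and of the group generated by $z\mapsto z+1$ and $z\mapsto2z$. Such a bound applies to one parse at a time. It does not give a decomposition shared by all parses, and in general none exists. Define the \emph{parse graph} of $X$ by joining two poses whenever they belong to a parent and its child in some parse of $X$.

\begin{proposition}\label{prop:tw}
For every positive integer $q$ there is a geometric AOG over $\langle z\mapsto z+1,\ z\mapsto2z\rangle$ with arbitrarily large samples whose parse graphs have treewidth at least $n^q$. This holds even when the root pose is prescribed.
\end{proposition}

The proof is in Appendix~\ref{app:lower}.

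We use several standard tools. These are Baker's shifting technique \cite{Baker}, ball growing \cite{Awerbuch}, and the determinant formula for multitype trees that underlies Lagrange--Good inversion \cite{Good,GK}. Using determinants to enforce connectivity in single-exponential dynamic programs is due to Bodlaender et al.\ \cite{BCKN}. Our lower bound lays out an $N$-vertex graph of bounded degree on $O(N\log N)$ poses. Barrett and Hume \cite{BH} constructed such layouts in the lamplighter group and in symmetric spaces of higher rank. Together with \cite{HMT}, their work covers translation with doubling. We give a different, polynomial-time construction that works for all the groups in our theorem.

\subsection{Inference}\label{sec:inf}
\begin{theorem}\label{thm:upper}
For every geometric AOG there is a deterministic algorithm that computes the marginal probability of a sample $X$, and a most likely parse if one exists, in time $2^{O(n/\log n)}\|X\|^{O(1)}$.
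\end{theorem}

We describe the algorithm here and give the proofs in Appendices~\ref{app:walls}--\ref{app:alg}. It computes the polynomial
\[
Z=\sum_{\text{parses }T}\ \prod_{\text{Or-rules }r}z_r^{\,\text{number of uses of $r$ in $T$}}.
\]
Substituting the rule probabilities gives the marginal probability. The probability of a most likely parse is the largest value of a monomial occurring in $Z$.

Let $\Delta$ consist of the identity, the matrices $s_1,s_2,s_1^{-1}s_2$ for each And-rule, and their inverses. Put $D=|\Delta|$. The \emph{pose graph} joins $g$ to $gs$ for $s\in\Delta$. Let $d(g)$ be the distance from $g$ to the nearest pose occurring in $X$, and let
\[
V=\{g:d(g)\le\log n\}.
\]
This set has size at most $nD^{\log n}=n^{O(1)}$ and contains every pose of every parse.

We cut the pose graph along one of $M$ sets $W_0,\dots,W_{M-1}$, called \emph{walls}. For a constant $c$, each pose lies in at most $c$ walls, and deleting any one wall leaves a graph whose balls of radius $\ell$ have at most $(2^M\ell)^c$ poses. For translation and doubling, one can picture a wall as every $M$th scale. In general, walls are defined by the real and $p$-adic sizes of minors. We take
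\[
M=\lfloor(\log n)/(8c^2)\rfloor,\qquad K=6cn/M=O(n/\log n).
\]

Every parse meets some wall in $O(n/\log n)$ nodes. Naming their poses separately would cost $\Theta(\log n)$ bits each and cancel the gain. The remedy is that most nodes of a binary tree are close to a leaf. Accordingly, we charge $1+d(g)$ for a node at pose $g$. A \emph{profile} on $W_j$ is a function $m:W_j\cap V\to\{0,1,2,\dots\}$, and its cost is
\[
\cost(m)=\sum_g m(g)(1+d(g)).
\]
The profile of a parse $T$ on $W_j$ counts the nodes of $T$ at each pose of the wall. We denote its cost by $\cost_j(T)$. A wall is \emph{light} if
\[
\sum_{g\in W_j\cap V}(2D)^{-d(g)}\le K.
\]
We will show that every parse has cost at most $K$ on some light wall, and that a light wall has only $2^{O(K)}$ profiles of such cost.

Once the profile is fixed, the remaining poses split into small pieces around a small separator. A determinant formula then counts parses without recording how their fragments are connected. To count each parse once, we assign it to its first light wall of cost at most $K$. For this purpose the \emph{tally} of a parse is its monomial in $Z$ multiplied by $\prod_jq_j^{\cost_j(T)}$, where the $q_j$ are new variables. Algorithm~\ref{alg} puts these steps together.

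\begin{algorithm}[t]
\begin{algorithmic}[1]\small
\REQUIRE a sample $X$ for a fixed geometric AOG in normal form
\ENSURE the polynomial $Z$
\STATE Compute $V$, $d$, and the walls within $V$; set $Z\leftarrow0$
\FORALL{root poses $g_0\in V$, light walls $W_j$, and profiles $m$ on $W_j$ with $\cost(m)\le K$}
 \STATE $U_0\leftarrow$ the poses outside $W_j$ that occur in $X$ or are adjacent to $\supp m$
 \STATE $U\leftarrow$ the poses of $V$ reachable from $U_0$ in at most $\log n$ steps avoiding $W_j$
 \STATE Split $U$ into a separator and small pieces (Lemma~\ref{lem:carve})
 \STATE $Z'\leftarrow$ the sum of the tallies of the parses rooted at $g_0$ that stay in $U\cup\supp m$ and have at most $m(g)$ nodes at each $g\in\supp m$ (Lemma~\ref{lem:count})\label{line:count}
 \STATE Keep the terms of $Z'$ in which $q_j$ has exponent $\cost(m)$ and $q_i$ has exponent greater than $K$ for every light $W_i$ with $i<j$\label{line:filter}
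 \STATE Set all $q_i$ to $1$ in $Z'$ and add the result to $Z$
\ENDFOR
\RETURN $Z$
\end{algorithmic}
\caption{Inference with a geometric AOG}\label{alg}
\end{algorithm}

\section{Group Perspective of Inference}
We now ask which transformations force the running time of Theorem~\ref{thm:upper}. Recall that a group has a property \emph{virtually} if a subgroup of finite index has it.

\subsection{Solvable Groups}
\begin{theorem}\label{thm:lower}
Let $\Gamma\le\GL_k(\Q)$ be finitely generated and virtually solvable.
\begin{enumerate}
\item If $\Gamma$ is virtually nilpotent, then every geometric AOG over $\Gamma$ admits exact inference in time $2^{O(n^{1-\delta})}\|X\|^{O(1)}$ for some $\delta>0$.
\item Otherwise there is a geometric AOG over $\Gamma$ for which, under ETH, no algorithm decides whether a sample has a parse in time $2^{o(n/\log n)}\|X\|^{O(1)}$.
\end{enumerate}
\end{theorem}

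The first part is what separator methods lead one to expect. It is a by-product of our lemmas (Appendix~\ref{app:alg}), and we do not optimize $\delta$. The second part shows that Theorem~\ref{thm:upper} is optimal. It also applies to approximating the marginal probability within any multiplicative factor.

The proof of the second part, in Appendix~\ref{app:lower}, keeps the idea of Tu's reduction that each clause is a terminal which some true literal must generate. We move the formula from the grammar into the sample, where it is drawn with wires of logarithmic length. The group enters only in finding room for the wires.

\subsection{Position, Orientation and Scale}
A similarity of the complex plane has the form $z\mapsto\lambda z+\mu$ or $z\mapsto\lambda\bar z+\mu$ with $\lambda\ne0$.

\begin{corollary}\label{cor:plane}
Let $\Gamma$ be generated by finitely many similarities with algebraic coefficients. If $\Gamma$ contains a nontrivial translation and a map $z\mapsto\lambda z+\mu$ with $\lambda$ not a root of unity, then the worst-case complexity of inference over $\Gamma$ is $2^{\Theta(n/\log n)}$ under ETH. Otherwise the first part of Theorem~\ref{thm:lower} applies.
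\end{corollary}

Thus translations together with rotations by multiples of $90^\circ$, or of $72^\circ$, fall under the first part. A translation together with the rotation $z\mapsto\frac{3+4i}{5}z$ already attains the worst case for all rational matrix groups. So do $z\mapsto z+1$ and $z\mapsto2z$, which on a time axis mean delaying an event and doubling its duration.

\section{Conclusion}
We have determined the worst-case complexity of exact inference for fixed geometric AOGs, up to a constant in the exponent. The upper bound $2^{O(n/\log n)}$ is unconditional and needs no sparsity assumption. The matching lower bound assumes ETH and holds already for translation with doubling.

The constants depend on the grammar, and we make no claim of practical speed. Some such dependence is necessary: Tu's reduction uses one terminal per clause, so under ETH it excludes time $2^{o(n)}$ times a polynomial in the grammar size. Our model also assumes exact poses. We leave open the case of continuous deformations, and whether the dichotomy in running times extends to matrix groups that are not virtually solvable.

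\newpage
\appendix

\section{Construction of the Walls}\label{app:walls}
In this appendix $\Delta\subset\GL_k(\Q)$ is any finite set that contains $1$ and is closed under inverses. Let $P$ consist of $\infty$ and the primes dividing a denominator of an entry of a matrix in $\Delta$. For $p\in P$, let $|\cdot|_p$ be the ordinary or the $p$-adic absolute value. For a matrix $g$, let $|g|_p$ be the largest absolute value of an entry. \emph{Unitriangular} means upper triangular with ones on the diagonal.

\begin{lemma}\label{lem:height}
Let $B\ge1$.
\begin{enumerate}
\item If $u_1,\dots,u_\ell$ are unitriangular and $|u_i|_p\le B$, then $|u_1\cdots u_\ell|_p\le k(k\ell B)^k$.
\item At most $(3B^{2|P|})^{k^2}$ elements $g\in\langle\Delta\rangle$ satisfy $|g|_p\le B$ for all $p\in P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write each $u_i$ as the identity plus a strictly upper triangular matrix, and expand the product. Terms with $k$ or more strictly triangular factors vanish. For $j<k$ there are at most $\ell^j$ terms with $j$ such factors, each of size at most $(kB)^j$. This proves the first part.

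For the second part, let $x$ be an entry of $g$. Its denominator is the product of $\max(1,|x|_p)$ over the primes in $P$. Hence its denominator and the absolute value of its numerator are both at most $B^{|P|}$.
\end{proof}

\begin{lemma}\label{lem:walls}
There is an integer $c\ge1$, depending only on $\Delta$, such that for every $M\ge1$ there are sets $W_0,\dots,W_{M-1}\subseteq\GL_k(\Q)$ with the following properties.
\begin{enumerate}
\item Each pose lies in at most $c$ of the sets, and these can be listed in polynomial time.
\item For every $j$, every $g\notin W_j$ and every $\ell\ge1$, at most $(2^M\ell)^c$ poses are reachable from $g$ by walks of length at most $\ell$ that avoid $W_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p\in P$ and $1\le i\le k$, let $\mu_{p,i}(g)>0$ be the largest $p$-absolute value of an $i\times i$ minor of the last $i$ rows of $g$. By the Cauchy--Binet formula there is an integer $C\ge2$ with $\mu_{p,i}(gs)\le C\mu_{p,i}(g)$ for all $s\in\Delta$. Since $\Delta$ is closed under inverses, the integer
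\[
b_{p,i}(g)=\lfloor\log_C\mu_{p,i}(g)\rfloor
\]
changes by at most one along an edge. Define
\[
W_j=\{g:\ b_{p,i}(g)\equiv j\pmod M\text{ for some }p,i\}.
\]
The first property holds whenever $c\ge k|P|$. Along a walk avoiding $W_j$, each $b_{p,i}$ stays among $M-1$ consecutive integers. So each $\mu_{p,i}$ varies by a factor of at most $C^M$.

Fix $p\in P$. We factor a pose $g$ by Gaussian elimination. For $i=k,\dots,1$, choose an entry $\delta_i$ of largest $p$-absolute value in the current row $i$, and use it to clear its column in the rows above. This gives
\[
g=u\delta\kappa,\qquad u\text{ unitriangular},\quad\delta=\operatorname{diag}(\delta_1,\dots,\delta_k),\quad|\kappa|_p\le1.
\]
The last $i$ rows of $\kappa$ have minor $\pm1$ on their pivot columns, and every minor of $\kappa$ has absolute value at most $k!$. In particular $|\kappa^{-1}|_p\le k!$. Left multiplication by $u$ preserves the $i\times i$ minors of the last $i$ rows, so
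\begin{equation}\label{eq:pivots}
|\delta_{k-i+1}\cdots\delta_k|_p\le\mu_{p,i}(g)\le k!\,|\delta_{k-i+1}\cdots\delta_k|_p.
\end{equation}

Now let $g_0,\dots,g_r$ be a walk avoiding $W_j$, with $r\le\ell$. Factor $g_t=u_t\delta^{(t)}\kappa_t$ and put $\eta_t=(\delta^{(0)})^{-1}\delta^{(t)}$. By \eqref{eq:pivots}, both $|\eta_t|_p$ and $|\eta_t^{-1}|_p$ are at most $(k!\,C^M)^2$. If $g_{t+1}=g_ts$ with $s\in\Delta$, then
\[
y_t:=(\delta^{(0)})^{-1}u_t^{-1}u_{t+1}\delta^{(0)}=\eta_t\,\kappa_t\,s\,\kappa_{t+1}^{-1}\,\eta_{t+1}^{-1}.
\]
The first expression shows that $y_t$ is unitriangular. The second shows that $|y_t|_p\le2^{O(M)}$. Telescoping gives
\[
g_0^{-1}g_r=\kappa_0^{-1}\,(y_0\cdots y_{r-1})\,\eta_r\,\kappa_r.
\]
By the first part of Lemma~\ref{lem:height}, $|g_0^{-1}g_r|_p\le(2^M\ell)^{O(1)}$. This holds for every $p\in P$, so the second part leaves $(2^M\ell)^{O(1)}$ possibilities for $g_0^{-1}g_r$. All constants depend only on $\Delta$.
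\end{proof}

\begin{lemma}\label{lem:carve}
Let $U$ be a finite nonempty set of poses. Suppose that, in the graph induced on $U$, every ball of radius $\ell\ge1$ has at most $(2^M\ell)^c$ poses. Given a rational $0<\gamma\le1$, we can partition $U$ in polynomial time into $Y,Q_1,\dots,Q_t$ such that no edge joins different $Q_i$ and
\[
|Y|\le\gamma|U|,\qquad|Q_i|\le\bigl(2^M(1+\gamma^{-1}\log|U|)\bigr)^c.
\]
\end{lemma}
\begin{proof}
Choose a vertex of the remaining graph, and let $B_\ell$ be its ball of radius $\ell$ in that graph. Take the least $\ell\ge0$ with $|B_{\ell+1}|\le(1+\gamma)|B_\ell|$. Then $|U|\ge(1+\gamma)^\ell\ge2^{\gamma\ell}$. Make $B_\ell$ a piece, add $B_{\ell+1}\setminus B_\ell$ to $Y$, delete $B_{\ell+1}$, and repeat.
\end{proof}

\section{Counting Parses}\label{app:count}
An \emph{item} is a pair $(O,g)$ of an Or-node and a pose. A \emph{ground rule} is an Or-rule $r$ of $O$ applied at a pose $g$, and its \emph{head} is $(O,g)$. There are two kinds.
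\begin{itemize}
\item If $r$ selects a terminal $a$, the ground rule has no children and \emph{emits} $(a,g)$. We keep it only if $(a,g)\in X$.
\item If $r$ selects an And-node with rule $\{O_1@s_1,O_2@s_2\}$, its children are $(O_1,gs_1)$ and $(O_2,gs_2)$.
\end{itemize}
A parse is thus a tree of ground rules that emits every element of $X$ once. Its tally is the product, over the ground rules $\rho$ at its nodes, of
\[
\tau_\rho=z_r\prod_{j:\,g\in W_j}q_j^{1+d(g)}.
\]

\begin{lemma}\label{lem:near}
Every node of a parse has a leaf descendant at distance at most $\log n$, so its pose lies in $V$. The sum of $1+d(g)$ over the nodes of a parse, where $g$ is the pose of the node, is less than $4n$.
\end{lemma}
\begin{proof}
Let $h$ be the distance from a node to its nearest leaf descendant. The node has at least $2^h$ leaf descendants, and its pose satisfies $d(g)\le h$. Let $n_i$ be the number of nodes with $h\ge i$. For $i\ge1$, each such node has two children with $h\ge i-1$, so $n_i\le n_{i-1}/2$. The sum of $1+h$ over all nodes is therefore $\sum_in_i\le2n_0<4n$.
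\end{proof}

Fix a list of root items and a multiplicity $\nu_\rho\ge0$ for each of finitely many ground rules. Counting with these multiplicities, let $o_v$ be the number of rules with head $v$, and let $A_{uv}$ be the number of occurrences of $v$ as a child of a rule with head $u$. Call $\nu$ \emph{balanced} if each $o_v$ equals $\sum_uA_{uv}$ plus the number of occurrences of $v$ in the root list. The multiplicities of any derivation forest are balanced. Put $I_\nu=\{v:o_v>0\}$.

The next lemma is a form of the classical formula for multitype trees \cite{Good,GK}. We include a proof of the version we need.

\begin{lemma}\label{lem:forest}
If $\nu$ is balanced, the number of derivation forests with the given root list and multiplicities $\nu$ is
\[
\frac{\prod_vo_v!}{\prod_\rho\nu_\rho!}\ \det\Bigl([u=v]-\frac{A_{uv}}{o_v}\Bigr)_{u,v\in I_\nu}.
\]
Equivalently, it is
\begin{equation}\label{eq:forest}
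\frac1{\prod_\rho\nu_\rho!}\sum_{F\subseteq I_\nu}(-1)^{|F|}\det A[F,F]\ \prod_v\bigl(o_v-[v\in F]\bigr)!.
\end{equation}
\end{lemma}
\begin{proof}
Make $\nu_\rho$ labelled copies of each rule. Every child position of a copy, and every entry of the root list, is a \emph{slot} for the corresponding item. Independently for each $v$, choose a uniform bijection between the $o_v$ copies with head $v$ and the $o_v$ slots for $v$. The result is a forest exactly when the parent relation has no cycle, and each forest arises in $\prod_\rho\nu_\rho!$ ways. It remains to show that the determinant is the probability of having no cycle.

Let $B_{xy}=1$ if copy $y$ occupies a slot of copy $x$, and let $B_{xy}=0$ otherwise. If there is no cycle, then $B$ is nilpotent. If there is a cycle, then $B$ fixes its indicator vector. The required probability is therefore
\[
\mathbb{E}\det(I-B)=\sum_J(-1)^{|J|}\,\mathbb{E}\det B[J,J],
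\]
where $J$ ranges over sets of copies.

If two copies in $J$ have the same head, exchanging their slots exchanges two columns of $B[J,J]$. The expectation for this $J$ is then zero. Otherwise the columns are independent, and the expectation is $\det\mathbb{E}B[J,J]$. When $y$ has head $v$, the entry $\mathbb{E}B_{xy}$ is the number of slots of $x$ for $v$, divided by $o_v$. Fix the set $F$ of heads, and sum over the choice of one copy for each head. By linearity in the rows, the sum is $\det(A_{uv}/o_v)_{u,v\in F}$. Summing over $F$ gives both formulas.
\end{proof}

\begin{lemma}\label{lem:count}
Let $Q\subseteq V$ be partitioned into $H,Q_1,\dots,Q_t$, with no edge between different $Q_i$, and put $Q_0=\emptyset$. Give each $g\in Q$ a cap $1\le m(g)\le2n$. Consider the parses with root pose $g_0$ that stay in $Q$ and have at most $m(g)$ nodes at each pose $g$. If $M=O(\log n)$, the sum of their tallies can be computed in time
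\[
2^{O(\log^2n)}\,\|X\|^{O(1)}\,\max_{0\le i\le t}\prod_{g\in H\cup Q_i}(m(g)+1)^{O(1)}.
\]
The same holds if each ground rule is also given a maximum number of uses.
\end{lemma}
\begin{proof}
The answer is zero unless $Q$ contains $g_0$ and all poses occurring in $X$, so assume that it does. Keep only the items and ground rules all of whose poses lie in $Q$.

\emph{A product formula.} Introduce commuting variables $x_v,y_v$ for each item $v$ and $e_\xi$ for each $\xi\in X$. Also introduce variables $\alpha_v,\beta_v$ that square to zero, anticommute with one another, and commute with the rest. For a ground rule $\rho$ with head $u$, put
\[
f_\rho=\begin{cases}
\tau_\rho\,x_u\,e_\xi&\text{if $\rho$ emits $\xi$},\\
\tau_\rho\,x_u\,y_vy_w\,(1-\alpha_u\beta_v)(1-\alpha_u\beta_w)&\text{if $\rho$ has children $v,w$}.
\end{cases}
\]
Let $E_\rho=\sum_{i=0}^{2n}f_\rho^{\,i}/i!$, stopping the sum earlier if $\rho$ has a smaller maximum number of uses. These elements have even degree in the anticommuting variables, so they commute. Since $(1-\alpha_u\beta_v)^a=1-a\alpha_u\beta_v$, the term of $\prod_\rho E_\rho$ indexed by $\nu$ is
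\[
\prod_\rho\frac{\tau_\rho^{\nu_\rho}}{\nu_\rho!}\ \prod_vx_v^{o_v}y_v^{\sum_uA_{uv}}\ \prod_\xi e_\xi^{\,\text{emissions of }\xi}\ \prod_{u,v}(1-A_{uv}\alpha_u\beta_v).
\]
In the last factor, the coefficient of $\prod_{v\in F}\alpha_v\beta_v$ is $(-1)^{|F|}\det A[F,F]$.

Every variable other than the tally variables belongs to a pose. For $g\in Q$, define a linear map $\Phi_g$ that removes the variables of $g$. It sends a monomial to zero unless the part belonging to $g$ can be written as
\[
\prod_{\xi\text{ at }g}e_\xi\ \prod_{v\text{ at }g}x_v^{a_v}y_v^{b_v}(\alpha_v\beta_v)^{\phi_v},
\]
where
\[
\phi_v\in\{0,1\},\qquad a_v=b_v+[v=(S,g_0)],\qquad a_v\ge\phi_v,\qquad\sum_{v\text{ at }g}a_v\le m(g).
\]
In that case it replaces this part by $\prod_v(a_v-\phi_v)!$. By \eqref{eq:forest}, applying all the maps $\Phi_g$ to $\prod_\rho E_\rho$ gives exactly the required sum of tallies.

\emph{Evaluation.} The parts that survive $\Phi_g$ are central. Hence the maps commute with one another, and $\Phi_g$ commutes with multiplication by any element free of the variables of $g$. Write $\Phi_{Q'}$ for the composition of the maps for $g\in Q'$.

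By the choice of $\Delta$, the poses of a ground rule are pairwise equal or adjacent, so the rule meets at most one $Q_i$. Let $E^{(i)}$ be the product of $E_\rho$ over the rules meeting $Q_i$, and let $E^{(0)}$ be the product over the remaining rules. The answer is
\[
\Phi_H\Bigl(E^{(0)}\prod_{i=1}^t\Phi_{Q_i}\bigl(E^{(i)}\bigr)\Bigr).
\]

We multiply the factors one at a time. We discard a monomial when some $x_v$ or $y_v$ at $g$ has exponent above $m(g)$, or some $e_\xi$ has exponent above one, because the corresponding map sends all its multiples to zero. We also discard it when a tally variable has exponent at least $4n$. This is harmless, since tally exponents never decrease and, by Lemma~\ref{lem:near}, the answer contains no such term.

Each intermediate result involves only the tally variables and the variables of one set $H\cup Q_i$. It therefore has at most
\[
(4n)^{M+|R|}\prod_{g\in H\cup Q_i}(m(g)+1)^{2|N|}\,4^{|N|}\,2^{|\Sigma|}
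\]
monomials. As $m(g)\ge1$, this is within the stated bound, and we perform polynomially many products.

Finally, the coefficients have polynomial bit length. Their denominators divide $(2n)!$ raised to the number of ground rules. The absolute values of the coefficients of each $E_\rho$ sum to at most $\exp(4)$, and each $\Phi_g$ multiplies such a sum by at most $(2n)!$.
\end{proof}

\section{Analysis of the Inference Algorithm}\label{app:alg}
We assume that $n$ exceeds a suitable constant, so that $M\ge1$ and $K\le2n$. Smaller samples are handled by enumeration.

\begin{lemma}\label{lem:profiles}
Every parse has cost at most $K$ on some light wall. A light wall has at most $(2eD)^K$ profiles of cost at most $K$.
\end{lemma}
\begin{proof}
At most $nD^r$ poses have $d(g)=r$, so $\sum_{g\in V}(2D)^{-d(g)}\le2n$. Each pose lies in at most $c$ walls. By Lemma~\ref{lem:near}, every parse $T$ therefore satisfies
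\[
\sum_{j=0}^{M-1}\Bigl(\cost_j(T)+\sum_{g\in W_j\cap V}(2D)^{-d(g)}\Bigr)\le c(4n+2n)=MK.
\]
Some summand is at most $K$, which proves the first claim.

Let $W_j$ be light. We sum over all profiles on $W_j$ and use $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$:
\[
\sum_m(2D)^{-\cost(m)}=\prod_{g\in W_j\cap V}\frac1{1-(2D)^{-1-d(g)}}\le\exp\Bigl(\sum_{g\in W_j\cap V}(2D)^{-d(g)}\Bigr)\le e^K.
\]
Each profile of cost at most $K$ contributes at least $(2D)^{-K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Correctness.} Suppose that a parse has profile $m$ on $W_j$. We claim that it stays in $U\cup\supp m$. Take a node whose pose is outside the wall, and follow the path to its nearest leaf descendant. Stop at the leaf, or just before the first node on the wall. The last pose lies in $U_0$, and the path has length at most $\log n$. Reversing the path shows that the first pose lies in $U$.

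Conversely, the profile of any parse counted in line~\ref{line:count} is at most $m$ at every pose. It equals $m$ exactly when its cost equals $\cost(m)$. Hence line~\ref{line:filter} keeps precisely the parses rooted at $g_0$ whose first light wall of cost at most $K$ is $W_j$ and whose profile there is $m$. By Lemma~\ref{lem:profiles}, every parse is counted exactly once.

\emph{Running time.} By Lemma~\ref{lem:profiles} there are $2^{O(n/\log n)}$ iterations. The profiles can be listed by backtracking with polynomial delay, since any partial profile of cost at most $K$ extends by zeros. In each iteration $|U_0|\le n+DK=O(n)$, so Lemma~\ref{lem:walls} gives
\[
|U|\le|U_0|\,(2^M\log n)^c\le n^{1+1/(8c)}(\log n)^{O(1)}.
\]
Apply Lemma~\ref{lem:carve} with $\gamma=1/\lceil n^{1/(4c)}\rceil$. Then
\[
|Y|\le n^{1-1/(8c)}(\log n)^{O(1)},\qquad|Q_i|\le n^{3/8}(\log n)^{O(1)}.
\]
Apply Lemma~\ref{lem:count} with $H=Y\cup\supp m$, using the caps $m(g)$ on $\supp m$ and $2n$ on $U$. Since $m(g)+1\le2^{m(g)}$ and $\sum_{g\in\supp m}m(g)\le K$, the product in that lemma is at most
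\[
\bigl(2^K(2n+1)^{|Y|+|Q_i|}\bigr)^{O(1)}=2^{O(n/\log n)}.
\]
Thus $Z$ is computed within the stated time.

\emph{Recovering a parse.} Choose a monomial of $Z$ of largest probability and a root pose that contributes it. The algorithm remains correct when ground rules are given maximum numbers of uses. Go through the polynomially many ground rules within $V$, and lower each maximum as far as possible while this root pose still contributes the chosen monomial. A parse with that root and monomial obeying the final maxima attains all of them, since otherwise one could have been lowered further. We have therefore found the multiplicities $\nu$ of a most likely parse.

Now build a tree from the root, keeping the list of unexpanded items. Expand the first item by a rule $\rho$ with $\nu_\rho>0$ for which the new list, with $\nu_\rho$ decreased by one, still has a derivation forest. The determinant in Lemma~\ref{lem:forest} tests this in polynomial time. After $2n-1$ steps we obtain a most likely parse.
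\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, first part]
A finitely generated virtually nilpotent group has polynomial growth \cite{Wolf}. So for some $c\ge1$, balls of radius $\ell\ge1$ in the pose graph have at most $(2\ell)^c$ poses, and $|V|\le n(2\log n)^c$. Use no walls and no variables $q_j$. Apply Lemma~\ref{lem:carve} to $V$ with $M=1$ and $\gamma=1/\lceil n^{1/(4c)}\rceil$, and then apply Lemma~\ref{lem:count} with $H=Y$ and all caps $2n$. Up to polylogarithmic factors, $|Y|\le n^{1-1/(4c)}$ and $|Q_i|\le n^{1/4}$. This gives the claim with $\delta=1/(5c)$. A parse is recovered as above.
\end{proof}

\section{Lower Bounds}\label{app:lower}
\subsection{Routing in Solvable Groups}
We use three classical facts.
\begin{itemize}
\item A solvable subgroup of $\GL_k(\mathbb{C})$ has a triangularizable subgroup of finite index (Lie--Kolchin--Mal'cev; see \cite{Wehrfritz}).
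\item A group of unipotent matrices in $\GL_k(\Q)$ is conjugate in $\GL_k(\Q)$ to a group of unitriangular matrices (Kolchin; see \cite{Wehrfritz}).
\item A finitely generated solvable group that is not virtually nilpotent has exponential growth \cite{Milnor,Wolf}.
\end{itemize}
In the next two lemmas, $\Gamma\le\GL_k(\Q)$ is solvable and not virtually nilpotent. It is generated by a finite set $\Delta$ that contains $1$ and is closed under inverses. Walks take their steps in $\Delta$.

\begin{lemma}\label{lem:route}
There is a constant $C$ such that, for every large integer $L$, the following can be computed in time $2^{O(L)}$: a set $F\subseteq\Delta^{CL}$ with $|F|\ge2^L$, and for each $(g,g')\in F\times F$ a walk from $g$ to $g'$ of length at most $CL$, such that every pose lies on at most $2^{-L}|F|^2$ of these walks.
\end{lemma}
\begin{proof}
Let $\Gamma_0$ be a triangularizable subgroup of finite index. Its commutator subgroup $\Gamma_0'$ is unipotent. After a rational conjugation, we may assume that it is unitriangular.

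The group $\Gamma_0$ is finitely generated and has exponential growth, while the abelian group $\Gamma_0/\Gamma_0'$ has polynomial growth. So a ball of radius $r$ in $\Gamma_0$ meets some coset of $\Gamma_0'$ in $2^{\Omega(r)}$ elements. Dividing by one of them gives as many elements of $\Gamma_0'$ in the ball of radius $2r$. Hence there is an integer $C_1$ such that, for large $L$, the set $E$ of unitriangular matrices in $\Delta^{C_1L}$ has at least $2^{4L}$ elements. This set contains $1$ and is closed under inverses.

Each $g\in E$ has $|g|_p\le2^{O(L)}$ for all $p\in P$. By both parts of Lemma~\ref{lem:height}, the product sets satisfy $|E^\ell|\le(2^L\ell)^{c_1}$ for all $\ell\ge1$, where $c_1$ is a constant. Put $F_j=E^{2^j}$. If $|F_{i+1}|>|F_i|^{3/2}$ for all $i<j$, then
\[
4L(3/2)^j\le\log|F_j|\le c_1(L+j)\le c_1L(1+j).
\]
This bounds $j$ independently of $L$. So for some bounded $j$, the set $F=F_j$ satisfies
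\[
|F^{-1}F|=|F_{j+1}|\le|F|^{3/2},\qquad|F|\ge2^{4L}.
\]

Let $\ell=2^{j+1}C_1L$. For each $h\in F^{-1}F$, fix a word of length $\ell$ over $\Delta$ with product $h$, and let $w_i(h)$ be the product of its first $i$ letters. Join $g$ to $g'$ by the walk $gw_i(g^{-1}g')$, $0\le i\le\ell$. If this walk is at a given pose $x$ at step $i$, then $i$ and $h=g^{-1}g'$ determine both $g=xw_i(h)^{-1}$ and $g'=gh$. The number of walks through $x$ is thus at most
\[
(\ell+1)|F|^{3/2}\le(\ell+1)2^{-2L}|F|^2\le2^{-L}|F|^2.
\]
All the sets involved lie in $\Delta^{O(L)}$, so they and the words can be found by enumeration in time $2^{O(L)}$.
\end{proof}

\begin{lemma}\label{lem:layout}
Let $J$ be a loopless directed graph of total degree at most five on $N$ vertices, with $N$ large. In polynomial time we can compute a subdivision $J'$ of $J$ with $O(N\log N)$ vertices, in which every arc is subdivided, and give each vertex of $J'$ a pose in $\Gamma$ and a colour in $\{0,\dots,9\}$ such that:
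\begin{enumerate}
\item no two vertices have both the same pose and the same colour;
\item the vertices of colour $0$ are the vertices of $J$;
\item along each arc, the pose is multiplied on the right by an element of $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:route} with $L=\lceil3\log N\rceil$. Give the vertices of $J$ independent uniform poses in $F$, and give each arc the walk between the poses of its ends. A \emph{conflict} is a pair of vertices with equal poses, or a pair of arcs without a common end whose walks meet.

A pair of vertices conflicts with probability at most $2^{-L}$. The walks of two arcs without a common end are independent, so they meet with probability at most $(CL+1)2^{-L}$. The expected number of conflicts is $O(N^2L2^{-L})$, which is less than one. Each conflict depends on at most four choices from $F$, and $|F|=N^{O(1)}$. The method of conditional expectations therefore finds an assignment without conflicts in polynomial time.

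Shorten each walk to a simple path, possibly consisting of one pose. Subdivide the arc with one new vertex for each pose of its path, including the first and last. Each arc of $J$ shares an end with at most eight others, so we can greedily colour the arcs with $1,\dots,9$ such that arcs with a common end differ. Give each new vertex the colour of its arc, and give the original vertices colour $0$. Arcs of equal colour have disjoint paths, so all three properties hold.
\end{proof}

\subsection{The Reduction}
\begin{proof}[Proof of Theorem~\ref{thm:lower}, second part]
Passing to a subgroup of finite index, we may assume that $\Gamma$ is solvable. Consider CNF formulas with at most three literals per clause and at most three occurrences of each variable. Let $N$ be the total number of variables and clauses. By the sparsification lemma \cite{IPZ} and the splitting of variables in \cite{Tovey}, ETH implies that their satisfiability cannot be decided in time $2^{o(N)}$.

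\emph{The sample.} Form a directed graph $J$ on the variables and clauses. Join the variables in one directed path, whose arcs we call \emph{chain arcs}. For each occurrence of a variable in a clause, add an arc from the variable to the clause, labelled by the sign of the literal. The total degree is at most five, so Lemma~\ref{lem:layout} gives a graph $J'$. We call its new vertices \emph{wire vertices}.

The \emph{type} of a vertex records its colour and whether it is a variable, clause or wire vertex. For each outgoing arc, it also records the step $s\in\Delta$ and the colour $j$ of the next vertex. The type of a variable vertex further records which of these arcs begins a chain arc, and the signs of the others. The possible types form a finite set that does not depend on the formula. They are the terminals of the grammar. The sample consists of the pair (type, pose) for every vertex of $J'$. These pairs are distinct, $n=O(N\log N)$, and $\|X\|=N^{O(1)}$.

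\emph{The grammar.} The Or-nodes are $\On_0,\dots,\On_9$ and $\Off_1,\dots,\Off_9$, and the start symbol is $\On_0$. Each Or-node chooses uniformly among its rules. Below, braces stand for a new And-node, except that $\{\sigma@1\}$ stands for the terminal $\sigma$. Each type $\sigma$ of colour $i$ contributes the following rules.
\begin{itemize}
\item A clause type gives $\On_0\to\sigma$.
\item A wire type with outgoing arc $(s,j)$ gives $\On_i\to\{\sigma@1,\On_j@s\}$. It also gives $\Off_i\to\{\sigma@1,\Off_j@s\}$ if $j\ne0$, and $\Off_i\to\sigma$ if $j=0$.
\item A variable type with outgoing arcs $(s_1,j_1),\dots,(s_b,j_b)$ gives
\[
\On_0\to\{\sigma@1,O_1@s_1,\dots,O_b@s_b\}
\]
for every choice of $O_l\in\{\On_{j_l},\Off_{j_l}\}$ in which the chain arc, if present, is on and no two arcs of opposite signs are both on.
\end{itemize}
Thus a wire that is on continues into the vertex at its end, while a wire that is off stops just before it.

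\emph{Correctness.} Suppose that the formula is satisfiable. Fix a satisfying assignment and choose one true literal in each clause. Start at the first variable, and switch on exactly the chain arcs and the arcs of the chosen literals. The derivation generates every vertex once, so it is a parse.

Conversely, consider a parse. Each instance of an Or-node directly produces one terminal, with its own pose and colour. So these instances correspond bijectively to the vertices of $J'$, and the children of an instance lie at out-neighbours of its vertex. The first variable has no incoming arc and is therefore the root. Each clause vertex is on, and its parent is the last vertex of an incoming wire. Tracing this wire backwards, all its vertices are on, so its variable switched it on. Set a variable to true exactly when one of its positive arcs is on. No variable switches on both signs, so every clause is satisfied.

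Since $n=O(N\log N)$, we have $n/\log n=O(N)$. An algorithm with running time $2^{o(n/\log n)}\|X\|^{O(1)}$ would thus decide satisfiability in time $2^{o(N)}$, contrary to ETH.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plane}]
Choose a number field that contains $i$ and the coefficients of the generators and is closed under complex conjugation. The group $\Gamma$ acts faithfully on it by $\Q$-affine maps, so it is a rational matrix group. Its orientation-preserving subgroup $\Gamma^+$ has index at most two, and commutators in $\Gamma^+$ are translations. Hence $\Gamma$ is solvable.

If $\Gamma$ contains no nontrivial translation, then $\Gamma^+$ is abelian. If all multipliers $\lambda$ in $\Gamma^+$ are roots of unity, they form a finite group, and the translations have finite index. In both cases $\Gamma$ is virtually abelian.

Otherwise let $t\in\Gamma$ be translation by $v\ne0$, and let $a\in\Gamma^+$ have a multiplier $\lambda$ that is not a root of unity. Every subgroup of finite index contains $a^q$ and $t^q$ for some $q\ge1$. Starting from $t^q$ and repeatedly taking commutators with $a^q$ gives the translations by $(\lambda^q-1)^rqv$, none of which is trivial. So $\Gamma$ is not virtually nilpotent. Theorems~\ref{thm:upper} and~\ref{thm:lower} now give the claim.
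\end{proof}

\subsection{Treewidth of the Parse Graph}
\begin{proof}[Proof of Proposition~\ref{prop:tw}]
Let $t(z)=z+1$, $a(z)=2z$ and $\Delta_0=\{1,a^{\pm1},t^{\pm1}\}$. For a constant $b\ge4$ chosen below, take the rules $S\to x$ and $S\to\{S@s,S@s'\}$ for all $s,s'\in\Delta_0^b$. For a bit string put
\[
w(\epsilon_1\cdots\epsilon_i)=t^{\epsilon_1}a\cdots t^{\epsilon_i}a.
\]
This map sends $0$ to $\sum_l\epsilon_l2^{l-1}$. Hence the sample $X=\{(x,w(\epsilon)):\epsilon\in\{0,1\}^{2r}\}$ has $n=4^r$ elements.

Take any closed walk $1=g_0,g_1,\dots,g_r=1$ with steps in $\Delta_0^b$. In the complete binary tree of depth $2r$, give the pose $g_i$ to all nodes of depth $i\le r$. Give the node with address $\epsilon_1\cdots\epsilon_{r+i}$ the pose $w(\epsilon_1\cdots\epsilon_{2i})$. This is a parse of $X$ with root pose $1$. The closed walk can go out to, cross, and return from any $\Delta_0$-edge within $\Delta_0^{b\lfloor(r-1)/2\rfloor}$. So the parse graph contains all these edges.

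Apply Lemma~\ref{lem:route} to $\Delta_0$ with $L=2qr+2$. Its walks stay in $\Delta_0^{2CL}$. For a large enough constant $b$ and all large $r$, they therefore lie in the parse graph. If that graph has treewidth $\omega$, we can delete at most $\omega+1$ vertices so that each remaining component contains at most half of $F$ \cite{RS}. At least half of the $|F|^2$ walks must meet a deleted vertex. Thus $(\omega+1)2^{-L}\ge1/2$, and $\omega\ge2n^q-1\ge n^q$.
\end{proof}

\end{document}
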